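\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[body={15cm,23cm}, top=2cm]{geometry}
\usepackage[colorlinks, citecolor=blue, linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbf{R}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{A short proof that critical points of $\ell_0$ composite problems are local minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\emph{\textbf{Abstract}
Sparse models with an $\ell_0$ penalty are nonconvex, and convergence theorems for them often provide only a critical point.
Feng and Wu proved that, for a broad class of $\ell_0$ composite models, such a point is always a local minimizer.
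We derive their theorem in a few lines from the definition of a critical point, using one inequality along a line segment.
No subdifferential is computed, and no sum rule, multiplier or auxiliary optimization problem is needed.
The argument also works under weaker assumptions, and it shows which step fails for the rank of a matrix.
}

\section{Introduction}

A standard way to promote sparsity in signal and image processing is to penalize $\|u\|_0$, the number of nonzero entries of a vector $u$.
This paper concerns the composite model of Feng and Wu \cite{FW},
\begin{equation}\label{model}
\min_{x\in\R^N} f(x):=f_1(x)+\|g(x)\|_0+\delta_X(x),
\end{equation}
where $\delta_X$ equals $0$ on $X$ and $+\infty$ elsewhere. We keep their hypotheses:
\begin{itemize}
\item the function $f_1:\R^N\to\R\cup\{+\infty\}$ is proper and convex, has an open domain, and is continuous there;
\item the map $g:\R^N\to\R^M$ is continuous, and each zero set $\ker g_i=\{x: g_i(x)=0\}$ is closed and convex;
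\item the constraint set $X$ is a closed convex subset of $\R^N$.
\end{itemize}
General convergence theorems for nonconvex descent and splitting methods, such as those in \cite{ABS,LP}, yield a critical point in the sense of the limiting subdifferential.
The main theorem of \cite{FW} says that for \eqref{model} this is enough for local optimality.

When $g$ is the identity, the local minimizers are well understood.
For least squares, Nikolova \cite{Nik} described them as the solutions of convex problems with prescribed zero entries; see Xu \cite{Xu} for further results of this kind.
For smooth convex $f_1$ and no constraint, Bao et al.\ \cite[Lemma 3.4]{Bao} proved that critical points are local minimizers, and Zhou, Pan and Xiu \cite[Theorem 2.1]{ZPX} gave a direct argument for fixed points of the proximal gradient map.
Another sufficient condition for a critical point to be a local minimizer is Rockafellar's variational convexity \cite{Roc}.
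Khanh, Mordukhovich and Phat verified it for $\|\cdot\|_0$ at the origin, by computing the subdifferential and constructing a convex minorant \cite[Example 2.5 and Remark 2.8]{KMP}.

For other maps $g$, the proofs known to us pass through a convex subproblem, in which the components of $g$ that vanish at the given point are constrained to remain zero.
The case of a discrete gradient with a least squares term is due to Feng, Wu and Zeng \cite[Theorem 3.6]{FWZ}.
For the full model, Feng and Wu \cite{FW} first characterize local minimizers by these subproblems.
They then compute the regular, limiting and horizon subdifferentials of $\|g(\cdot)\|_0+\delta_X$, establish subdifferential regularity, and apply the sum rule \cite[Corollary 10.9]{RW} twice.
Recently, Zhang, Xiu and Qi \cite[Section 4.1]{ZXQ} treated affine $g$ with lower semicontinuous convex terms.
They identify their stationary points with the KKT points of a convex subproblem, and the local minimizers with its solutions.

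In Section \ref{l0} we prove the theorem of Feng and Wu in full, without subproblems or subdifferential calculus.
The idea is that a regular subgradient of the nonconvex function $f$ at $x$ obeys the convex subgradient inequality for $f_1$ at every feasible $y$ such that the support of $g(y)$ is contained in that of $g(x)$.
Supports can only grow under small perturbations, so this inequality passes to the limit.
Section \ref{rank} explains why the same reasoning does not extend to rank minimization.

\section{Notations}

We write
\[
\supp_g(x):=\{i: g_i(x)\neq0\},
\]
so that $\|g(x)\|_0=|\supp_g(x)|$. The function $f$ is finite exactly on $\dom f=X\cap\dom f_1$.

Subgradients are understood as in \cite{FW} and \cite[Definition 8.3]{RW}.
A vector $v$ is a \emph{regular subgradient} of $f$ at $x\in\dom f$, written $v\in\hat\partial f(x)$, if
\begin{equation}\label{reg}
f(z)-f(x)\ge\langle v,z-x\rangle+o(\|z-x\|)\qquad\text{as } z\to x.
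\end{equation}
A point $\bar x\in\dom f$ is \emph{critical}, written $0\in\partial f(\bar x)$, if there are $x_k\in\dom f$ and $v_k\in\hat\partial f(x_k)$ such that
\begin{equation}\label{crit}
x_k\to\bar x,\qquad v_k\to0,\qquad f(x_k)\to f(\bar x).
\end{equation}

\section{Critical points of $f$ are local minimizers}\label{l0}

Our goal is the following statement.

\begin{theorem}[{Feng and Wu \cite[Theorem 3.1]{FW}}]\label{main}
If $0\in\partial f(\bar x)$, then $f$ has a local minimum at $\bar x$.
\end{theorem}

We first prove the inequality on which it rests.

\begin{lemma}\label{seg}
Let $x,y\in\dom f$ satisfy $\supp_g(y)\subseteq\supp_g(x)$, and let $v\in\hat\partial f(x)$. Then
\[
f_1(y)\ge f_1(x)+\langle v,y-x\rangle .
\]
\end{lemma}

\begin{proof}
Put $z_t=x+t(y-x)$ for $0<t<1$.
If $g_i$ vanishes at $x$, then it vanishes at $y$, and hence at $z_t$ because $\ker g_i$ is convex.
Thus $\|g(z_t)\|_0\le\|g(x)\|_0$. Also $z_t\in X$, because $X$ is convex.
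By \eqref{reg}, these two facts, and the convexity of $f_1$,
\[
t\langle v,y-x\rangle+o(t)\;\le\; f(z_t)-f(x)\;\le\; f_1(z_t)-f_1(x)\;\le\; t\,\bigl(f_1(y)-f_1(x)\bigr).
\]
Divide by $t$ and let $t\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Since $g$ and $f_1$ are continuous at $\bar x$, there is an open ball $B$ around $\bar x$ such that
\begin{equation}\label{ball}
\supp_g(\bar x)\subseteq\supp_g(x)\quad\text{and}\quad f_1(\bar x)-f_1(x)<1\qquad\text{for all } x\in B.
\end{equation}
Suppose that $f(y)<f(\bar x)$ for some $y\in B$. Then $y\in\dom f$, and together with \eqref{ball} we get
\[
0\;\le\;|\supp_g(y)|-|\supp_g(\bar x)|\;<\;f_1(\bar x)-f_1(y)\;<\;1 .
\]
Hence $f_1(y)<f_1(\bar x)$, and the nested sets $\supp_g(\bar x)\subseteq\supp_g(y)$ are equal.

Now take $x_k$ and $v_k$ as in \eqref{crit}.
For large $k$ we have $x_k\in B$, so $\supp_g(y)=\supp_g(\bar x)\subseteq\supp_g(x_k)$, and Lemma \ref{seg} gives
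\[
f_1(y)\ge f_1(x_k)+\langle v_k,y-x_k\rangle .
\]
Letting $k\to\infty$ yields $f_1(y)\ge f_1(\bar x)$, a contradiction.
\end{proof}

\emph{Remark.}
The ingredients are classical.
The choice of the ball \eqref{ball}, which plays the unit jump of the penalty against the continuity of $f_1$, is the one in \cite[Lemma 3.2 and Theorem 3.3]{FW}; the same idea appears in \cite{Nik,ZPX}.
The difference quotient in Lemma \ref{seg} is the textbook way to show that regular subgradients of a convex function satisfy the global subgradient inequality; compare \cite[Proposition 8.12]{RW}.
The simplification comes from applying it to the whole nonconvex function $f$, under only an inclusion of supports.
The vector $v_k$ is never split among the summands of $f$, so the subdifferential formulas, regularity statements and sum rule of \cite[Lemmas 3.4 and 3.5]{FW} are neither used nor reproved.
Nor do we need to show that $\supp_g(x_k)$ eventually equals $\supp_g(\bar x)$.

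\medskip
\emph{Remark.}
The proof gives more than Theorem \ref{main}, in two respects.

First, it suffices that $f_1$ be proper, convex and lower semicontinuous at $\bar x$, that each $\ker g_i$ be closed and convex, and that $X$ be convex.
Indeed, the inclusion in \eqref{ball} holds on any ball around $\bar x$ that misses the finitely many closed sets $\ker g_i$ with $i\in\supp_g(\bar x)$.
The inequality in \eqref{ball} and the final limit need only $\liminf_{x\to\bar x}f_1(x)\ge f_1(\bar x)$.
In this generality the sum rule can fail.
For instance, let $X=\R$ and $g(x)=x$, and let $f_1(x)=-\sqrt{x}$ for $x\ge0$ and $f_1(x)=+\infty$ for $x<0$.
The origin is a critical point of $f$, although $f_1$ has no subgradient there.

Second, the condition $f(x_k)\to f(\bar x)$ in \eqref{crit} was never used.
Thus a point $\bar x\in\dom f$ is a local minimizer as soon as $x_k\to\bar x$ and $v_k\to0$ for some $v_k\in\hat\partial f(x_k)$.
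When $(x_k)$ comes from an algorithm, one need not check that the values of the discontinuous function $f$ converge to $f(\bar x)$.

\section{Where the proof fails for rank minimization}\label{rank}

Feng and Wu also showed that the theorem becomes false when the $\ell_0$ penalty is replaced by the rank.
To locate the obstruction, let $F(A)=F_1(A)+\rank A$ with $F_1$ finite and convex, and let the column space play the role of the support.
If the column space of $Y$ lies in that of $A$, then $\rank(A+t(Y-A))\le\rank A$, so Lemma \ref{seg} carries over with the same proof.
What fails is the inclusion in \eqref{ball}, since a column space can rotate under an arbitrarily small perturbation.
This is visible in their counterexample \cite[Example 4.4]{FW}, which we write in an eigenbasis and check from the definitions.

\begin{example}
For $A=(a_{ij})\in\R^{2\times2}$, let $F_1(A)=\|A-\mathrm{diag}(3,1)\|_F^2$, and put $\bar A=\mathrm{diag}(0,1)$. Then
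\[
F(A)-F(\bar A)=\|A-\bar A\|_F^2-6a_{11}+\rank A-1 .
\]
A matrix $A$ close to $\bar A$ has rank one or two.
For rank two, the right-hand side is positive.
For rank one, $a_{11}=a_{12}a_{21}/a_{22}$, so the right-hand side is $O(\|A-\bar A\|_F^2)$.
Hence $0\in\hat\partial F(\bar A)$, and $\bar A$ is critical.
However, the rank one matrices
\[
A_t=\begin{bmatrix}t^2&t\\ t&1\end{bmatrix},
\]
whose column space is spanned by $(t,1)^T$, tend to $\bar A$ as $t\to0$ and satisfy $F(A_t)-F(\bar A)=t^4-4t^2<0$ for $0<|t|<2$.
So $F$ has no local minimum at $\bar A$.
\end{example}

\section{Conclusion}

The theorem of Feng and Wu follows directly from two properties of the support of $g$.
It cannot shrink under a small perturbation, and it cannot grow along a segment towards a point whose support it already contains.
The second property has an analogue for the rank of a matrix, while the first does not.

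\end{document}
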